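# The Price of Not Knowing the Episode Length in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When episodes end at a random time, it is natural to compare a learner with a clairvoyant agent that is told each episode length in advance. We first show that worst-case regret against this benchmark is linear for every non-constant length distribution. We then determine how large the clairvoyant's advantage can be in an MDP with $S$ states and $A$ actions. For lengths bounded by $N$, the worst-case ratio is $\Theta(S\log N)$ over a doubly exponential range of $N$, and a learner can attain it without knowing the transitions or the lengths. For geometric lengths, the ratio is exactly $S$ at every discount factor. For polynomial tails such as $h^{-2}$, it is $A^{\Theta(S)}$, and no distribution is worse. Finally, we show that large additive losses are rare. At all but $\tilde O(S/\varepsilon)$ dyadic time scales $L$, one policy is within $\varepsilon L$ of optimal for all lengths up to $L$.

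## 1 Introduction

We consider episodic reinforcement learning in which the environment decides when an episode ends. Mandal, Radanović, Gan, Singla and Majumdar [MRG+23] proposed a model of this situation, in which each length is drawn from a distribution and hidden from the learner. They measure regret against the best policy for the realized length. Their benchmark is therefore a *clairvoyant*, who knows when the episode will end but not how the transitions will turn out.

Their analysis passes to a second benchmark, the optimal policy under a general discount function, and their Lemma 1 asserts that nothing is lost in doing so. That lemma does not hold, even with two states. The question behind their definition thus remains open: *how much of the clairvoyant's reward can an agent secure without knowing when the episode ends?*

**Our Contributions**: We call the ratio between the two benchmarks the *price* of not knowing the length, and prove the following.

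- For lengths at most $N$, one policy earns an $\Omega(1/(S\log N))$ fraction of the optimum at every length. A learner achieves the same fraction in an unknown MDP, on every sequence of lengths. The fraction is optimal up to a constant for $S^3\le N\le 2^{2^S}$.
- For geometric lengths, that is, for ordinary discounted MDPs, the worst-case price is exactly $S$. For any distribution with non-decreasing hazard rate it is at most $S+8\sqrt S$.
- For tails $h^{-p}$ with $2p$ an integer, the worst-case price is $A^{\Theta(S)}$. Hence no bound can be both polynomial in $S,A$ and independent of the horizon.
- In additive terms, the two benchmarks nearly agree at all but $\tilde O(S/\varepsilon)$ dyadic time scales, whatever the actions and transition probabilities.

The usual devices for an unknown horizon do not give these results. The doubling trick needs restarts, which an MDP need not allow. Guessing the length within a factor of two is too coarse, because doubling the horizon can multiply the optimal value by $2^{\Omega(S)}$.

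### 1.1 Related Work

**Uncertain Episode Lengths**: The link between uncertain survival and non-geometric discounting is studied in [Soz98, FGB+19]. The closest work is [MRG+23]. Our counterexample concerns their clairvoyant benchmark, and says nothing against their bounds for general discounting.

**Horizon-Free Reinforcement Learning**: For a known horizon and normalized total reward, regret can be polynomial in $S,A$ and independent of the horizon [ZJD22, ZZFD26]. Li, Wang and Yang [LWY21] approximate finite-horizon values by stationary policies within a factor $S^{O(S)}$. Choosing such a policy at random gives price $S^{O(S)}A^S$, and guessing the length uniformly gives price $N$. We know of no better earlier bound for general MDPs.

**Prophet Inequalities**: Unknown and discounted horizons have been studied for stopping and selling problems [ABT82, HKS07, ABG+20, KP26], where randomizing over a guessed horizon is a classical idea. Merlis, Baudry and Perchet [MBP24] study competitive ratios in MDPs against an agent that sees future rewards, with a fixed and known horizon.

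**Other Related Work**: Our Lemma 2 is a controlled, discrete-time relative of the steepest increase property of phase-type densities [Yao02]. Our exponential lower bound borrows the idea of repeated folding from Ben-Tal and Nemirovski [BN01]. Theorem 6 is a quantitative counterpart of the fact that one policy is nearly optimal for all sufficiently long horizons [Bla62]. Its use of the least average reward over initial segments follows [LS92, Ren11].

## 2 Model

An MDP $\mathcal M$ has $S$ states, at most $A$ actions per state, rewards $r(s,a)\in[0,1]$, a time-homogeneous transition kernel $\mathbb P$, and a starting state $x$. The length $H\ge1$ of an episode is drawn from a distribution $\mathtt P_{\mathtt H}$ with finite mean, independently of the trajectory. We write $\gamma(h)=\Pr(H\ge h)$.

Policies may be randomized and history-dependent. Let $V^\pi_t(s)$ be the expected reward of $\pi$ in its first $t$ steps from $s$, and let $V^\star_t(s)=\max_\pi V_t^\pi(s)$. We omit $s$ when $s=x$. The policy $\pi^\star_t$ follows backward induction for $t$ steps and acts arbitrarily afterwards. A *sink* is an absorbing state with zero reward.

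**Definition 1.** The clairvoyant value, the oblivious value, and the price are
$$U=\mathbb E\,V^\star_H,\qquad W=\sup_\pi \mathbb E\,V^\pi_H,\qquad \rho(\mathcal M,\mathtt P_{\mathtt H})=U/W .$$

Here $W$ is the optimal value when the reward at step $h$ is weighted by $\gamma(h)$. Playing $\pi_t^\star$ shows that
$$\gamma(t)V^\star_t\le W\quad\text{for every }t. \tag{1}$$
In particular $W=0$ forces $U=0$, and we then set $\rho=1$.

### 2.1 General Discounting Is Not an Equivalent Model

Suppose a learner plays $\pi_1,\dots,\pi_T$ over $T$ episodes. The two regrets of [MRG+23] are
$$\mathrm{Reg}(\boldsymbol\pi;\mathtt P_{\mathtt H})=\sum_{k=1}^T\big(U-\mathbb E_H V_H^{\pi_k}\big),\qquad \mathrm{Reg}(\boldsymbol\pi;\gamma)=\sum_{k=1}^T\big(W-\mathbb E_H V_H^{\pi_k}\big).$$
The second is non-negative, and the first exceeds it by $T(U-W)$.

**Lemma 1.** *There is a two-state MDP in which, for every length distribution,*
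$$U-W\ge\tfrac12\big(1-\max_t\Pr(H=t)\big).$$

So the first regret is linear unless the length is constant, even if the MDP is known. The argument in [MRG+23] builds a policy that redraws a target length at each step. That policy does not reproduce the state distributions of the policies it mixes.

A learner with sublinear discounted regret earns a fraction $1/\rho$ of the clairvoyant's reward in the limit, and no learner earns more. The price therefore determines what is achievable against the clairvoyant.

## 3 Algorithm: Guessing the Episode Length

Our algorithm rests on a limit to how fast the optimal value can grow with the horizon. Write $D_t=V_t^\star-V^\star_{t-1}\ge0$, with $V_0^\star=0$.

**Lemma 2.** *For every state $s$ and every $t\ge1$, we have $D_t(s)\le \frac St\,V^\star_t(s)$.*

The lemma suggests guessing lengths near $t$ at resolution $t/S$. For a bound $N$ on the length, set
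$$w_t=\min\{1,S/t\},\qquad Z=\sum_{t=1}^N w_t .$$
Then $Z=N$ if $N\le S$, and $Z\le S(1+\ln(N/S))$ otherwise.

> **Algorithm 1: Harmonic Guessing**
>
> **Input:** $S$ and $N$.
>
> For each $t\le N$, start a copy $\mathcal L_t$ of a learner for the fixed horizon $t$. In each episode:
>
> 1. Draw a guess $t$ with probability $w_t/Z$.
> 2. Let $\mathcal L_t$ act for the first $t$ steps, and act arbitrarily afterwards.
> 3. If the episode lasts fewer than $t$ steps, return $\mathcal L_t$ to its state before the episode.

When the MDP is known, we replace $\mathcal L_t$ by $\pi_t^\star$ and call the resulting policy $\pi^{\rm guess}$.

## 4 Analysis

Our first theorem shows that guessing and committing is optimal in the worst case.

**Theorem 1 (Bounded lengths).**

*(a) In every MDP, $V_t^{\pi^{\rm guess}}\ge V^\star_t/Z$ for all $t\le N$. Hence $\rho\le Z$ whenever $H\le N$.*

*(b) There is an absolute constant $c>0$ with the following property. If $S\ge6$ and $S^3\le N\le2^{2^S}$, then some MDP with at most $S$ states and $O(S\log N)$ actions, and some distribution on $\{1,\dots,N\}$, have $\rho\ge cS\ln N$.*

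*(c) For all $S\ge2$ and $N\ge 1$, the worst-case price is at least $\min\{N,S-1\}$.*

For $\mathcal L_t$ we use the MVP algorithm of [ZJD21]. In a time-homogeneous MDP with horizon $t$ and non-negative rewards totalling at most $1$ per episode, its regret over $K$ episodes is $O\big((\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAtK/\delta)\big)$ with probability $1-\delta$.

**Corollary 2.** *For every unknown MDP and every fixed sequence $H_1,\dots,H_T\le N$, the expected total reward of Algorithm 1 is at least*
$$\frac1Z\sum_{k=1}^TV^\star_{H_k}-\tilde O\big(N^{3/2}\sqrt{SAT}+N^2S^2A\big).$$

In the range of Theorem 1(b), no learner improves the leading fraction by more than a constant. We have not optimized the lower-order term. We next turn to unbounded lengths.

**Theorem 3 (Geometric lengths).** *Let $\gamma(h)=\beta^{h-1}$ with $0<\beta<1$. Every MDP has $\rho\le S$. For every $S$ and $\beta$, there are two-action MDPs with $\rho$ arbitrarily close to $S$.*

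The price of a mixture is at most the sum of the prices of its components. Indeed, $U=\sum_ip_iU_i$, while $W\ge p_iW_i$ for each $i$. So a mixture of $K$ geometric distributions has price at most $KS$. Quasi-hyperbolic discounting mixes a geometric length with the length $1$, and has price at most $S+1$.

**Theorem 4 (Monotone hazard).** *If $\Pr(H=t\mid H\ge t)$ is non-decreasing in $t$, then $\rho\le S+8\sqrt S$.*

Heavy tails raise the price from linear to exponential.

**Theorem 5 (Polynomial tails).**

*(a) Every MDP has a policy $\pi$ with $V^\pi_t\ge V_t^\star/\big(3(16A)^S\big)$ for all $t\ge1$. Hence $\rho\le3(16A)^S$ for every distribution.*

*(b) Let $\gamma(h)=h^{-p}$ with $p\in\{\frac32,2,\frac52,\dots\}$. There is $c_p>0$ such that, for all $S$ and $A\ge2$, some MDP with at most $S$ states and $A$ actions has*
$$\rho\ge c_p\,(2A-1)^{S/(8p)-2}.$$

**Proof Sketch of Theorems 1(b) and 5(b)**: Complete proofs are in the appendix.

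- Both MDPs are chains of stages with a single reward at the end. Each stage can be crossed quickly at high risk or slowly at low risk. The clairvoyant matches its speed to the deadline, while an oblivious agent must spread its probability of survival over many deadlines.
- In Theorem 1(b), crossing stage $i$ at speed $q$ succeeds with probability proportional to $q^{-\alpha_i}$. Both values are then controlled by explicit products. Tapering the exponents at the ends of the chain keeps the two products within a constant factor of each other.
- In Theorem 5(b), few actions must generate many speeds. A network with $2d+2$ states offers a trade-off between risk and delay over $\Theta((2A-1)^d)$ dyadic time scales. Each layer folds the range of scales onto a range $2A-1$ times shorter.

## 5 Additive Loss Across Time Scales

Since $U\le\mathbb EH$, a large price requires $W$ to be small compared with the mean length. We now ask how often the gap $U-W$ can be a constant fraction of the length. Call an integer $k\ge0$ *$\varepsilon$-critical* if, for $L=2^k$,
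$$\max_{t\le L}\big(V_t^\star-V_t^{\pi_L^\star}\big)>\varepsilon L .$$

**Theorem 6.** *For every MDP and $0<\varepsilon<1$, at most $7(S/\varepsilon)\lceil\log_2(6/\varepsilon)\rceil$ integers are $\varepsilon$-critical. For any other $k$ and every length distribution,*
$$U-W\le\varepsilon2^k+\mathbb E(H-2^k)_+ .$$

For example, fix a positive random variable $X$ with finite mean and a tolerance $\eta>0$, and let $H=\lceil2^kX\rceil$. Apply the theorem at scale $k+c$, where $c$ is large enough in terms of $X$ and $\eta$. Then $U-W\le\eta2^k$ for all but $O_{X,\eta}(S)$ values of $k$. In this sense the equivalence proposed in [MRG+23] holds approximately at most time scales.

## 6 Conclusion

We have determined the worst-case advantage of knowing the episode length. It is $S$ for geometric lengths, of order $S\log N$ for bounded lengths, and exponential in $S$ for polynomial tails.

Some refinements remain open. Theorem 1(b) uses a growing number of actions. Theorem 5(b) assumes that $2p$ is an integer, and its exponent matches part (a) only up to a constant factor. We have also not proved a lower bound matching Theorem 6.

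---

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

At $x$, one action pays $1/2$ and stays. The other pays $1$ and moves to a sink. The clairvoyant leaves at step $H$ and earns $(H+1)/2$.

An oblivious policy leaves at a step $\tau\in\{1,2,\dots,\infty\}$ that is independent of $H$. It earns at most $H/2$ unless $\tau=H$, and $\Pr(\tau=H)\le\max_t\Pr(H=t)$. ∎

### A.2 Proof of Lemma 2

Run $\pi_t^\star$ from $s_0=s$, and let $s_i$ be the state after $i$ steps. Suppose $a$ is optimal at state $y$ with $u\ge2$ steps to go. Since $a$ is also available with $u-1$ steps to go,
$$D_u(y)\le\sum_{y'}\mathbb P(y'\mid y,a)\,D_{u-1}(y').$$
Iterating gives $D_t(s)\le\mathbb E\,D_{t-i}(s_i)$ for $0\le i<t$.

Sum over $i$ and group the terms by state. Let $\tau_y$ be the first $i$ with $s_i=y$. The increments $D_u(y)$ are non-negative and telescope, so
$$tD_t(s)\le\sum_y\mathbb E\sum_{i<t:\,s_i=y}D_{t-i}(y)\le\sum_y\mathbb E\big[\mathbf 1\{\tau_y<t\}\,V^\star_{t-\tau_y}(y)\big].$$
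The term for $y$ is the expected reward that $\pi^\star_t$ collects from its first visit to $y$ onwards. It is at most $V_t^\star(s)$, and there are $S$ terms. ∎

## B Proof of Theorem 1 and Related Corollary

### B.1 Parts (a) and (c)

By Lemma 2 and the trivial bound $D_u\le V_u^\star$, we have $D_u\le w_uV_u^\star$. A guess $u\le t$ earns at least $V^\star_u$ within $t$ steps. Therefore
$$V_t^{\pi^{\rm guess}}\ge\frac1Z\sum_{u\le t}w_uV_u^\star\ge\frac1Z\sum_{u\le t}D_u=\frac{V_t^\star}Z. \tag{2}$$

For (c), take a path of $n=\min\{N,S-1\}$ states followed by a sink. At state $t$ the agent either moves on without reward, or collects $\varepsilon^{n-t}$ and enters the sink. Let $\gamma(t)=\varepsilon^{t-1}$ for $t\le n$, and $\gamma(t)=0$ afterwards. Then $W=\varepsilon^{n-1}$ and $U\ge n(1-\varepsilon)\varepsilon^{n-1}$. Let $\varepsilon\to0$. ∎

### B.2 Part (b)

**The instance.** Let $n$ be the largest even integer with $n\le S-2$, and set
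$$\alpha_i=\frac{\min\{i,\,n+1-i\}}n\le\frac12,\qquad k=\sum_{i=1}^n\alpha_i=\frac{n+2}4 .$$
The states are the stages $1,\dots,n$, a goal $n+1$, and a sink. The start is stage $1$. The goal pays $1$ and leads to the sink, and all other rewards are zero.

Each stage has an idle action, which stays in place, and one action for each $q$ in the grid
$$\mathcal Q=\big\{\min\{1,(1+1/n)^j/N\}:\ j\ge0\big\}.$$
Action $q$ leaves stage $i$ with probability $q$. Conditioned on leaving, the agent moves to $i+1$ with probability $(Nq)^{-\alpha_i}$, and otherwise to the sink. Define
$$a_i=\frac1{\ln N}+\sum_{j<i}\alpha_j,\qquad b_i=\sum_{j\ge i}\alpha_j,\qquad K_i=N^{-\alpha_i}\alpha_i^{\alpha_i}(1-\alpha_i)^{1-\alpha_i}.$$
Let $\gamma(h)=h^{-a_{n+1}}$ for $h\le N$, and $\gamma(h)=0$ afterwards.

**Step 1: The oblivious value.** Put $d_{n+1}=1$ and $d_i=d_{i+1}K_ia_i^{-\alpha_i}$. Let $\Phi_h(i)=d_ih^{-a_i}$, with $\Phi_h=0$ at the sink. Write $h'=h+1$ and $\alpha=\alpha_i$. Convexity in $h$, followed by the weighted AM–GM inequality, gives
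$$\begin{aligned}\Phi_h(i)-(1-q)\Phi_{h'}(i)&\ge\Big(q+\frac{a_i}{h'}\Big)\Phi_{h'}(i)\\&\ge\Big(\frac q{1-\alpha}\Big)^{1-\alpha}\Big(\frac{a_i}{\alpha h'}\Big)^{\alpha}\Phi_{h'}(i)=q\,(Nq)^{-\alpha}\,\Phi_{h'}(i+1).\end{aligned}$$
Also $\Phi_h(i)\ge\Phi_{h'}(i)$ and $\Phi_h(n+1)\ge\gamma(h)$. So $\Phi$ is non-negative and satisfies every Bellman inequality for the weights $\gamma$. It follows that $W\le\Phi_1(1)=d_1$.

**Step 2: The clairvoyant value.** Put $c_{n+1}=1$ and
$$c_i=c_{i+1}K_i\big((1+1/n)(b_i+\alpha_i)\big)^{-\alpha_i}.$$
We claim that for every real $u\in(0,N]$ and integer $t\ge u+n+2-i$,
$$V^\star_t(i)\ge c_iu^{b_i}. \tag{3}$$
This holds for $i=n+1$. For $i\le n$, write $\alpha=\alpha_i$ and let $\theta=(b_i+\alpha)(1-\alpha)/\alpha\ge1$. After $l$ steps in stage $i$, the agent leaves with probability
$$q_l=1-\Big(1-\frac1{u-l}\Big)_+^{\theta}\le\frac\theta{u-l}.$$
To do so, it takes the least $q\in\mathcal Q$ with $q\ge q_l$, plays it with probability $q_l/q$, and otherwise idles. Since $\theta/(u-l)\ge1/N$, this $q$ is at most $(1+1/n)\theta/(u-l)$.

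The number $J$ of steps spent in the stage satisfies $\Pr(J>l)=(1-l/u)_+^\theta$. We may therefore write $J=\lceil u(1-\xi)\rceil$, where $\Pr(\xi\le y)=y^\theta$ on $(0,1)$.

At the exit step, $u-l>u\xi$. So the agent advances with probability at least $\big(u\xi/(N(1+1/n)\theta)\big)^\alpha$. It then has $t-J\ge u\xi+n+1-i$ steps left. By induction,
$$V_t^\star(i)\ge c_{i+1}\big(N(1+1/n)\theta\big)^{-\alpha}u^{b_i}\,\mathbb E\,\xi^{b_i}.$$
Finally, $\mathbb E\,\xi^{b_i}=\theta/(\theta+b_i)\ge1-\alpha$. Substituting the value of $\theta$ proves (3).

**Step 3: Comparing the constants.** Let $B_i=\alpha_1+\dots+\alpha_i$. The symmetry $\alpha_i=\alpha_{n+1-i}$ gives
$$\prod_i(b_i+\alpha_i)^{\alpha_i}=\prod_i(B_{i-1}+2\alpha_i)^{\alpha_i}.$$
Since $(1+1/n)^k\le e$,
$$\ln\frac{d_1}{c_1}\le1+\sum_{i=1}^n\alpha_i\ln\frac{B_{i-1}+2\alpha_i}{B_{i-1}+1/\ln N}.$$
The term $i=1$ is at most $(\ln\ln N)/n\le S\ln2/(S-3)<2$.

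For $i\ge2$, let $j=n\alpha_i$. Then $B_{i-1}\ge\max\{1,j(j-1)/2\}/n\ge n\alpha_i^2/4$. So the $i$-th term is at most $2\alpha_i^2/B_{i-1}\le8/n$. Altogether $c_1\ge e^{-11}d_1\ge e^{-11}W$.

**Step 4: Summing over lengths.** Suppose $S^2\le t+1\le N$. Taking $u=t-n-1$ in (3), and using $1\le k\le S/4$, we get
$$V_t^\star\ge c_1(t+1)^k(1-1/S)^k\ge\tfrac34c_1(t+1)^k .$$
Since $a_{n+1}=k+1/\ln N$, we also have
$$\Pr(H=t)\ge a_{n+1}(t+1)^{-a_{n+1}-1}\ge\frac ke(t+1)^{-k-1}.$$
Hence $U\ge\frac34e^{-12}\,k\ln(N/S^2)\,W$. The result follows because $k\ge(S-1)/4$ and $N\ge S^3$. ∎

### B.3 Proof of Corollary 2

Condition on all the guesses. Let $K_t$ count the episodes with guess $t$ and length at least $t$. The discarded episodes are determined independently of the trajectories, so $\mathcal L_t$ faces an ordinary run of $K_t$ episodes.

Divide its rewards by $t$ and take $\delta=1/T$. Its expected reward, in the original units, is at least $K_tV_t^\star-\tilde O(t\sqrt{SAK_t}+tS^2A)$.

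Now $\mathbb EK_t=(w_t/Z)\,|\{k:H_k\ge t\}|$. As in (2), this gives $\sum_t\mathbb E[K_t]V_t^\star\ge Z^{-1}\sum_kV^\star_{H_k}$. Since $\sum_tK_t\le T$, the Cauchy–Schwarz inequality bounds the sum of the error terms as stated. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Let $\lambda=(1-\beta)/\beta$. For geometric $H$ and every $j\ge0$,
$$\mathbb E\binom{H-1}j\lambda^j=(1-\beta)\lambda^j\sum_{u\ge0}\binom uj\beta^u=1. \tag{4}$$

**Upper bound.** Let $W(s)$ be the optimal discounted value from $s$. Sort these values as $M_1\ge\dots\ge M_S$, set $M_j=0$ for $j>S$, and let $W_j(s)=\min\{W(s),M_j\}$.

Fix a pair $(s,a)$. Write $r=r(s,a)$ and $Pf=\sum_{s'}\mathbb P(s'\mid s,a)f(s')$. The Bellman inequality is $r+\beta PW\le W(s)$. We claim that
$$PW_j\le W_j(s)+\lambda W_{j+1}(s). \tag{5}$$
If $W(s)\ge M_j$, then $PW_j\le M_j=W_j(s)$. Otherwise $W(s)\le M_{j+1}$, and the right side of (5) equals $W(s)/\beta\ge PW\ge PW_j$.

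Define $f_0=W-\beta M_S$, and $f_j=\beta W_j+(1-\beta)W_{j+1}$ for $j\ge1$. By (5), $Pf_j\le f_j(s)+\lambda f_{j+1}(s)$ for $j\ge1$.

We also have $\beta PW\le f_1(s)$. Indeed, if $W(s)\le M_2$ then $f_1(s)=W(s)$, and otherwise $f_1(s)\ge\beta M_1$. Hence
$$r+Pf_0\le f_0(s)+(1-\beta)PW\le f_0(s)+\lambda f_1(s).$$
Finally, $r\le f_0(s)$ and $f_{S+1}=0$. Induction on $t$, using Pascal's rule, now gives
$$V_t^\star(s)\le\sum_{j=0}^S\binom{t-1}j\lambda^jf_j(s).$$
By (4), $U\le\sum_{j=0}^Sf_j(x)$. Since $f_S=\beta M_S$, we have $f_0(x)+f_S(x)=W(x)$. Each of the other $S-1$ terms is at most $W(x)$. Thus $U\le S\,W(x)$.

**Lower bound.** Take states $1,\dots,S$, start at $1$, and let $W(i)=\varepsilon^{S-i}$ for a small $\varepsilon>0$. There are two actions.

- *Cash out* pays $W(i)-\beta W(1)$ and moves to state $1$.
- *Wait*, at $i<S$, pays nothing. It moves to $i+1$ with probability $\lambda\varepsilon/(1-\varepsilon)$ and otherwise stays. At state $S$ it pays $1-\beta$ and stays.

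Both actions satisfy $r+\beta PW=W(i)$ at every state, so $W$ is the discounted value function.

Given length $t$, the clairvoyant can wait $t-1$ times and then cash out. After $u$ waits it is at state $j+1$ with probability $\binom uj(\lambda\varepsilon)^j(1+o(1))$, as $\varepsilon\to0$. Its reward divided by $W(1)$ therefore tends to
$$\sum_{j=0}^{S-1}\binom{t-1}j\lambda^j-\beta+(1-\beta)\lambda^{S-1}\sum_{u=0}^{t-2}\binom u{S-1}.$$
The last term equals $\beta\binom{t-1}S\lambda^S$. By (4) and Fatou's lemma, $\liminf_{\varepsilon\to0}\rho\ge S-\beta+\beta=S$. ∎

### C.2 Proof of Theorem 4

Let $\eta(t)$ be the hazard rate, with $\eta(t)=1$ when $\gamma(t)=0$. Let $m\ge1$ be the least integer with $\eta(m)\ge S/(m+1)$, and put $q=S/(m+1)$. We have
$$U=\sum_{t<m}\eta(t)\gamma(t)V_t^\star+\gamma(m)V_m^\star+\sum_{t>m}\gamma(t)D_t .$$
For $t<m$, monotonicity gives $\eta(t)\le\eta(m-1)<S/m$. By (1), the first two parts total at most $(S+1)W$.

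If $q=1$, then $H\le m$ and the third part vanishes. Otherwise $m\ge S$. For $t>m$, Lemma 2 gives $V_t^\star\le V_m^\star\binom tS/\binom mS$, and hence $D_t\le V_m^\star\binom{t-1}{S-1}/\binom mS$. Also $\gamma(t)\le\gamma(m)(1-q)^{t-m}$. Using (1) and the identity $\sum_{t\ge S}\binom{t-1}{S-1}(1-q)^{t-S}=q^{-S}$, we obtain
$$\sum_{t>m}\gamma(t)D_t\le\frac W{\binom mSq^S(1-q)^{m-S}} .$$
The denominator is the largest point probability of $\mathrm{Bin}(m,q)$, because $S=(m+1)q$ is a mode. This distribution has variance at most $S$. By Chebyshev's inequality, at most $5\sqrt S$ integers carry mass at least $3/4$. So the denominator is at least $1/(7\sqrt S)$, and $\rho\le S+1+7\sqrt S$. ∎

## D Proof of Theorem 5

### D.1 Part (a)

Let $t\ge4S$, $y=S/t$ and $\beta=1-2y\ge1/2$. Let $\pi$ be a deterministic stationary policy that is optimal for discount factor $\beta$. Its discounted value is at least $\beta^tV_t^\star\ge16^{-S}V_t^\star$.

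Apply Lemma 2 to the Markov chain of $\pi$. For $i\ge1$, the expected reward at step $t+i$ is at most $y(1-y)^{-i}V_t^\pi$. So the discounted value of $\pi$ is at most
$$V_t^\pi+yV_t^\pi\sum_{i\ge1}\Big(\frac\beta{1-y}\Big)^i\le2V_t^\pi .$$
Hence $V_t^\pi\ge V_t^\star/(2\cdot16^S)$.

Now give weight $2\cdot16^S$ to each deterministic stationary policy, and weight $1$ to each $\pi_t^\star$ with $t<4S$. The total weight is at most $3(16A)^S$. Drawing a policy in proportion to its weight proves the claim. ∎

### D.2 The Folding Network

Fix $d\ge1$. Let $b=2A-1$, $m=b^d$, and $\ell_i=b^{d-i}$ for $0\le i\le d$. The network has states $u_i,v_i$ for $0\le i\le d$.

For $i\ge1$, the $2A$ points $(j-b/2)\ell_i$, for $j=0,\dots,b$, cut $[-\ell_{i-1}/2,\ell_{i-1}/2]$ into $b$ cells of length $\ell_i$. The points with even $j$ are the actions at $u_i$, and those with odd $j$ are the actions at $v_i$. Action $c$ moves to $u_{i-1}$ with probability $e^{c-\ell_{i-1}}$ and to $v_{i-1}$ with probability $e^{-c-\ell_{i-1}}$. Otherwise it leaves the network. These are valid probabilities because $\ell_{i-1}\ge3$.

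A run starts at $u_d$ or $v_d$, each with probability $1/2$. Let $X$ and $Y$ be its probabilities of reaching $u_0$ and $v_0$. Put
$$\kappa=\prod_{i=1}^de^{\ell_i/2-\ell_{i-1}}\in[e^{-3m/2},1].$$

**Lemma 3.**

*(i) Every policy satisfies $Xe^{-z}+Ye^z\ge\kappa$ for all real $z$.*

*(ii) There is a set $G\subseteq[-m/2,m/2]$ of measure at least $m/2$ such that, for each $z\in G$, some stationary policy satisfies $Xe^{-z}+Ye^z\le23\kappa$.*

*Proof.* Charge $e^{-z}$ for reaching $u_0$ and $e^z$ for reaching $v_0$. Let $f$ be the least expected charge from each state. The network is acyclic, so a stationary policy attains $f$.

Write $f(u_{i-1})=ge^{-\zeta}$ and $f(v_{i-1})=ge^\zeta$. Then action $c$ at layer $i$ costs
$$e^{-\ell_{i-1}}g\,\big(e^{|\zeta-c|}+e^{-|\zeta-c|}\big). \tag{6}$$

(i) An action at $u_i$ and an action at $v_i$ are at least $\ell_i$ apart. So (6) gives
$$f(u_i)f(v_i)\ge e^{\ell_i-2\ell_{i-1}}f(u_{i-1})f(v_{i-1}).$$
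Hence $\frac12\big(f(u_d)+f(v_d)\big)\ge\sqrt{f(u_d)f(v_d)}\ge\kappa$.

(ii) Let $z_0=z\in[-m/2,m/2]$. Given $z_{i-1}$, take a cell of layer $i$ that contains it. Let $c$ be the endpoint of this cell that is an action at $u_i$, and put $z_i=\ell_i/2-|z_{i-1}-c|$. Then $z_{i-1}$ is at distance $\ell_i/2-z_i$ from $c$, and at distance $\ell_i/2+z_i$ from the other endpoint.

Use these two endpoints as the actions at $u_i$ and $v_i$. By induction, $f(u_i)\le g_ie^{-z_i}$ and $f(v_i)\le g_ie^{z_i}$, where
$$g_0=1,\qquad g_i=g_{i-1}\,e^{\ell_i/2-\ell_{i-1}}\big(1+e^{2|z_i|-\ell_i}\big).$$

Each cell is mapped isometrically onto $[-\ell_i/2,\ell_i/2]$. So if $z$ is uniform, then every $z_i$ is uniform on its interval, and
$$\mathbb E\sum_{i=1}^de^{2|z_i|-\ell_i}\le\sum_{i=1}^d\frac1{\ell_i}\le\frac32 .$$
Let $G$ be the set on which this sum is at most $3$. By Markov's inequality, it has measure at least $m/2$. On $G$, the expected charge is at most $g_d\cosh z_d\le\kappa e^3\cosh(1/2)\le23\kappa$. ∎

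### D.3 One Stage

Set $B=e^{4m}$, $\sigma=B^{-3}$ and $\Lambda=\sqrt B/\kappa$. A *stage* consists of a hub and a copy of the network, with zero rewards and the following transitions.

- From the hub, the agent passes the stage with probability $\sigma$. Otherwise it begins a run of the network.
- A run that leaves the network before layer $0$ returns to the hub.
- From $u_0$, the agent falls into the sink with probability $B^{-2}$ and otherwise returns to the hub.
- From $v_0$, it returns to the hub with probability $1/B$ and otherwise stays.

Thus $u_0$ carries the risk and $v_0$ carries the delay.

**Lemma 4.** *Suppose the hub is entered at step $h$. Let $\tau$ be the first step after the stage is passed, with $\tau=\infty$ if it is never passed. There is an absolute constant $C$ such that every policy satisfies*
$$\mathbb E\,\tau^{-a}\le C\sigma\Lambda\,h^{-(a-1/2)}\quad\text{for }a\ge1,\qquad\text{and}\qquad\mathbb E\,\tau^{-1/2}\le C\sigma\Lambda\sqrt m\quad\text{if }h=1.$$

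*Proof.* For $j\ge0$, let $t_j=2^jh$ and $I_j=[t_j,2t_j)$. Let $n_j$ be the expected number of steps in $I_j$ spent at the hub. Consider the runs launched from these steps, whose expected number is at least $n_j/2$. Let $k_j$ be the probability that one of them ends in the sink, so that $\sum_jk_j\le1$.

The expected number of these runs that reach $u_0$ is $B^2k_j$. Each one that reaches $v_0$, except possibly the last, also leaves $v_0$ during $I_j$. So the expected number that reach $v_0$ is at most $1+t_j/B$.

Apply Lemma 3(i) to each run, conditioned on the past, and sum. For every $z$,
$$\kappa n_j/2\le e^{-z}B^2k_j+e^z(1+t_j/B).$$
If $t_j\ge B$, optimizing over $z$ gives $n_j\le6\Lambda\sqrt{k_jt_j}$. If $t_j<B$, we use $n_j\le t_j$ and $\Lambda\ge\sqrt B$. In both cases
$$n_j\le6\Lambda\sqrt{e_jt_j},$$
where $e_j=k_j$ in the first case and $e_j=t_j/B$ in the second. Note that $e_j\le1$ and $\sum_je_j\le3$.

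The stage is passed from a step in $I_j$ with probability $\sigma n_j$. This event contributes at most $6\sigma\Lambda\sqrt{e_j}\,t_j^{1/2-a}$ to $\mathbb E\,\tau^{-a}$. For $a\ge1$, these contributions are dominated by a geometric series, which gives the first bound.

For the second, let $j_0=\lceil2\log_2(1/\sigma)\rceil=O(m)$. By Cauchy–Schwarz, the blocks $j<j_0$ contribute at most $6\sigma\Lambda\sqrt{3j_0}$. On the remaining blocks $\tau\ge\sigma^{-2}$, so together they contribute at most $\sigma\le\sigma\Lambda$. ∎

**Lemma 5.** *For $z\in G$, let $L_z=B^3e^{-2z}$. Some policy passes the stage within $L_z+1$ steps with probability at least $\sigma\Lambda\sqrt{L_z}/400$.*

*Proof.* Use the policy of Lemma 3(ii). A run ends in the sink with probability at most $23\kappa e^z/B^2$. Its expected duration, including the hub step, is at most
$$d+2+23B\kappa e^{-z}\le24B\kappa e^{-z},$$
because $B\kappa e^{-z}\ge e^{2m}\ge d+2$.

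Note that $\Lambda\sqrt{L_z}=B^2e^{-z}/\kappa$, and let $J=\lceil\Lambda\sqrt{L_z}/100\rceil\le B^3$. Sample in advance $J-1$ independent runs and $J$ independent hub coins.

Some run ends in the sink with probability at most $0.23$. The expected total duration of the runs is at most $0.24L_z$. So with probability at least $1/2$, all runs return and take at most $L_z$ steps in total. Independently, some coin succeeds with probability $1-(1-\sigma)^J\ge\sigma J/2$. When both events occur, the stage is passed in time. ∎

### D.4 Part (b)

Connect $n=2p$ stages in series, so that passing one leads to the hub of the next, and start at the first hub. Passing the last stage leads to a goal, which pays $1$ and moves to the sink. The MDP has $n(2d+3)+2$ states.

**The oblivious value.** If the goal is occupied at step $\tau$, the weighted reward is $\tau^{-p}$. Apply Lemma 4 to the stages from last to first, conditioning each time on the history up to entry, with $a=p,\,p-\frac12,\dots,\frac12$. This gives
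$$W\le(C\sigma\Lambda)^n\sqrt m .$$

**The clairvoyant value.** By Lemma 5, $V_t^\star\ge(\sigma\Lambda/400)^nL_z^{\,p}$ whenever $z\in G$ and $t\ge3nL_z$.

A maximal $1$-separated subset of $G$ has at least $m/4$ points. For these points, the intervals $[3nL_z,\,3e^2nL_z)$ are disjoint. The length $H$ falls in the interval of $z$ with probability at least $(2^{-p}-e^{-2p})(3nL_z)^{-p}$. Summing over the points gives
$$U\ge c'_p(\sigma\Lambda)^nm$$
for some $c_p'>0$ depending only on $p$.

Thus $\rho\ge c_p\sqrt m=c_p(2A-1)^{d/2}$, and we may assume $c_p\le1$. If $S\le16p$, the theorem follows from $\rho\ge1$. Otherwise take the largest $d$ with $n(2d+3)+2\le S$. It satisfies $d\ge1$ and $d/2\ge S/(8p)-2$. ∎

## E Proof of Theorem 6

Let $s_i$ be the state after $i$ steps from $s_0=x$. For positive integers $a,b$, define
$$g_b(s)=\min_{1\le u\le b}\frac{V_u^\star(s)}u,\qquad F(a,b)=\sup\,\mathbb E\,g_b(s_\tau).$$
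The supremum is over policies and randomized stopping times $\tau\le a$. Both quantities lie in $[0,1]$ and are non-increasing in $b$, and $F$ is non-decreasing in $a$.

**Step 1: A lower bound on the value.** Let $a\le L$. An agent can run until $\tau\le a$ and then play optimally, earning at least $(L-\tau)g_L(s_\tau)$. Therefore
$$V_L^\star\ge(L-a)F(a,L). \tag{7}$$

**Step 2: An upper bound on any segment.** We claim that for every policy $\pi$ and $0\le t_1\le t_2\le L$,
$$V_{t_2}^\pi-V_{t_1}^\pi\le(t_2-t_1+b)F(L,b). \tag{8}$$
Let $u(s)\le b$ attain the minimum in $g_b(s)$. Set $\tau_0=t_1$ and $\tau_{j+1}=\tau_j+u(s_{\tau_j})$. Conditioned on the past, the expected reward in the block $[\tau_j,\tau_{j+1})$ is at most $u(s_{\tau_j})g_b(s_{\tau_j})$. So
$$V_{t_2}^\pi-V_{t_1}^\pi\le\mathbb E\sum_{j:\,\tau_j<t_2}u(s_{\tau_j})\,g_b(s_{\tau_j}). \tag{9}$$

Draw $I$ independently and uniformly from $\{t_1,\dots,t_2+b-1\}$. Stop at $\tau_j<t_2$ if $I\in[\tau_j,\tau_{j+1})$, and stop at $t_2$ if there is no such $j$. This defines a randomized stopping time $\tau\le L$, because $\tau_{j+1}$ is known at time $\tau_j$. The right side of (9) is at most $(t_2-t_1+b)\,\mathbb E\,g_b(s_\tau)$, which proves (8).

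**Step 3: The loss at one scale.** Let $\pi=\pi_L^\star$ and $t,b\le L$. Apply (8) to $\pi^\star_t$ on $[0,t]$ and to $\pi$ on $[t,L]$, and apply (7) with $a=b$. Then
$$\begin{aligned}V_t^\star-V_t^\pi&=V_t^\star+\big(V_L^\pi-V_t^\pi\big)-V_L^\star\\&\le(L+2b)F(L,b)-(L-b)F(b,L)\\&\le L\big(F(L,b)-F(b,L)\big)+3b .\end{aligned}$$
Put $c=\lceil\log_2(6/\varepsilon)\rceil$. For $k\ge c$, let
$$\Delta_k=F(2^k,2^{k-c})-F(2^{k-c},2^k)\ge0 .$$
Taking $L=2^k$ and $b=2^{k-c}$ shows that every $\varepsilon$-critical $k\ge c$ has $\Delta_k>\varepsilon/2$.

**Step 4: Summing over scales.** Let $\phi_k=F(2^{k-c},2^k)$. Changing $g$ changes $F$ by at most the sum of the changes over all states. Hence
$$\Delta_k\le\phi_{k+c}-\phi_k+\sum_s\big(g_{2^{k-c}}(s)-g_{2^{k+c}}(s)\big).$$
Sum over $c\le k\le K$, for any $K$. The $\phi$ terms telescope to at most $c$, and the terms for each state telescope to at most $2c$. So $\sum_k\Delta_k\le c(2S+1)$. The number of $\varepsilon$-critical integers is therefore at most
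$$c+\frac{2c(2S+1)}\varepsilon\le\frac{7cS}\varepsilon .$$

Finally, let $k$ be non-critical and $L=2^k$. The policy $\pi_L^\star$ loses at most $\varepsilon L$ at each length $t\le L$. At a length $t>L$, it loses at most $V_t^\star-V_L^\star\le t-L$. Averaging over $H$ gives the stated bound on $U-W$. ∎
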